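# POLYNOMIAL-TIME CORESETS FOR $k$-MEANS THAT CANCEL NOISE OF KNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $k$-MEANS on an arbitrary set $P$ of $n$ points in $\mathbb R^d$, observed only after a random $\theta$ fraction of the points has been perturbed. The approximation-ratio measure for coresets shows that such noise can be nearly harmless when the noisy instance is solved exactly. With a constant-factor algorithm, however, the known coreset guarantees lose an additive $\theta nd$. We ask whether an efficient coreset construction can undo this loss, and what it must know about the noise. For noise with independent, centered coordinates satisfying the Bernstein condition, we show that knowing $\theta$ and the variances suffices. For fixed $\varepsilon$ and $n\ge \mathrm{poly}(kd/\theta)$, we construct in polynomial time a coreset on which every $\alpha$-approximate solution has true cost at most $\alpha\big((1+\varepsilon)\mathsf{OPT}+O(\theta n\log^4(2kd/\theta))\big)$. A loss of $\Omega(n\log k)$ is unavoidable when $\theta=1$ and $n$ is polynomial in $k$. If the coordinate variances are known only up to a factor of two, then statistical query algorithms of polynomial complexity lose $nk^{\Omega(1)}$.

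## 1 INTRODUCTION

In the $k$-MEANS problem, we are given $P\subset\mathbb R^d$ and seek a set $C$ of $k$ centers minimizing $\mathrm{cost}(P,C):=\sum_{p\in P}\mathrm{dist}^2(p,C)$. We write $\mathsf{OPT}$ for the minimum. A coreset is a small weighted set that can be clustered in place of $P$. Since $k$-MEANS is APX-hard (Awasthi et al., 2015), for large $k$ it will be clustered by an $\alpha$-approximation algorithm with $\alpha$ bounded away from 1.

The paper *Coresets for Clustering with Noisy Data*, cited below as [CND], studies coresets built from a noisy copy $\widehat P$ of $P$. It introduces a measure $\mathsf{Err}_{\mathrm{AR}}$ that compares the approximation ratio of a center set on the coreset with its ratio on $P$. For balanced, well-separated data and $\alpha=1$, the leading term of its bound at noise level $\theta$ is $\theta kd/\mathsf{OPT}$. The classical coreset error, in contrast, is at least of order $\theta nd/\mathsf{OPT}$.

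This advantage disappears for every constant $\alpha>1$. Theorem 3.3 of [CND] gives $\mathsf{Err}_{\mathrm{AR}}(\widehat P)=\Omega((1-1/\alpha)\theta nd/\mathsf{OPT})$, and the bound of Huang et al. (2025) for stable data also contains $\theta nd$.

Both works take $\widehat P$ as the object to be summarized. We ask whether an efficiently computed coreset can be *better* than $\widehat P$, so that an ordinary approximation algorithm escapes the factor $d$. There are three difficulties. 1) Projecting onto principal components (Vempala & Wang, 2004) only replaces $d$ by about $k$. 2) The polynomial-time moment methods that reach polylogarithmic error (Liu & Li, 2022; Diakonikolas & Kane, 2024) use the fact that a mixture has only $k$ distinct clean points. Our $P$ is arbitrary. 3) Those methods remove the noise from moments of high order, which requires knowledge of the noise distribution. In the model of [CND], only two moments of the noise are specified.

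**Our contributions.** We show that two moments are enough.

- Given $\theta$ and the noise variances, and with $n\ge\mathrm{poly}(kd/\theta)$, we construct in polynomial time a coreset with $\mathsf{Err}_{\mathrm{AR}}\le\varepsilon+O_\varepsilon(\theta n\log^4(2kd/\theta)/\mathsf{OPT})$ for all $\alpha$ at once (Theorem 3.1). We assume nothing about $P$, and the noise distributions are otherwise unknown.
- One logarithmic factor is necessary for polynomial $n$, even for known Gaussian noise (Theorem 3.2).
- In the statistical query model, the variances cannot be replaced by estimates within a factor of two. The loss then becomes polynomial in $k$, on instances where exhaustive search loses only $O(\log k)$ per point (Theorem 3.3).

[CND] identifies the variance empirically as the main property of the noise. Our results give it a computational role as well.

## 2 MODEL

**Approximation-ratio coresets.** For a weighted set $S\subset\mathbb R^d$, let $r_S(C)$ be $\mathrm{cost}(S,C)$ divided by the optimal cost of $S$. Following [CND], $S$ is an $(\alpha,\varepsilon)$-approximation-ratio coreset of $P$ if $r_P(C)\le(1+\varepsilon)r_S(C)$ whenever $r_S(C)\le\alpha$. The least such $\varepsilon$ is $\mathsf{Err}_{\mathrm{AR}}(S)$. The set $S$ need not be a subset of $\widehat P$.

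**Definition 2.1 (Noise model)** *Let $\theta\in(0,1]$. Let $D_1,\dots,D_d$ be distributions on $\mathbb R$ with mean $0$, variances $\sigma_i^2\le1$, and $\mathbb E_{X\sim D_i}|X|^s\le\frac12s!\,b^{s-2}$ for all integers $s\ge3$. We observe $\widehat p=p+\xi_p$ for each $p\in P$. The vectors $\xi_p$ are independent. Each is $0$ with probability $1-\theta$ and is otherwise drawn from $D_1\times\dots\times D_d$.*

Noise model I of [CND] is the case $\sigma_i=1$. Noise model II is, after scaling, the case $\sigma_i=\theta=1$.

We treat $b$ as a fixed constant. Arithmetic operations and Gaussian draws have unit cost, and eigendecompositions are exact and take polynomial time. Datasets may contain repeated points. We write $|\cdot|$ for the Euclidean norm, $\mu(A)$ for the centroid of $A$, and $\mathrm{var}(A)$ for the mean squared distance from $A$ to $\mu(A)$.

**The sign of the offset.** In high dimension, noise adds roughly $\theta nd$ to the cost of every center set. An exact solver ignores this constant, but an $\alpha$-approximation algorithm may waste $\alpha-1$ times it. We therefore look for a summary whose costs are too *small* by a constant.

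**Claim 2.2 (Nonnegative offsets preserve ratios)** *Let $\varepsilon\in(0,1)$ and $\Delta,\Gamma\ge0$. Suppose that every center set $C$ satisfies*
$$|\mathrm{cost}(S,C)+\Delta-\mathrm{cost}(P,C)|\le\tfrac{\varepsilon}{3}\,\mathrm{cost}(P,C)+\Gamma.\tag{1}$$
*Then every $\alpha$-approximate solution $C$ of $S$ has $\mathrm{cost}(P,C)\le\alpha((1+\varepsilon)\mathsf{OPT}+3\Gamma)$.*

**Proof:** Let $C^\star$ be optimal for $P$. Since $\Delta\ge0$, we have $\mathrm{cost}(S,C)+\Delta\le\alpha(\mathrm{cost}(S,C^\star)+\Delta)$. Applying (1) to both sides gives $(1-\frac\varepsilon3)\mathrm{cost}(P,C)\le\alpha((1+\frac\varepsilon3)\mathsf{OPT}+2\Gamma)$. $\square$

## 3 THEORETICAL RESULTS

**Main result.** Put $\ell:=\log(2kd/\theta)$.

**Theorem 3.1 (Noise-cancelling coreset)** *For every $\varepsilon\in(0,1)$ there are a constant $c_\varepsilon$ and a randomized algorithm with the following guarantee. Let $P$ be any dataset of $n\ge(2kd/\theta)^{c_\varepsilon}$ points, and let $\widehat P$ follow Definition 2.1. Given $\widehat P$, $k$, $\theta$ and $\sigma_1,\dots,\sigma_d$, the algorithm runs in time $\mathrm{poly}(n)$ and outputs a weighted set $S$ of size $\widetilde O(k^{1.5}\varepsilon^{-2})$. With probability at least $0.9$, there is a $\Delta\ge0$ such that (1) holds for all $C$ with $\Gamma=O_\varepsilon(\theta n\ell^4)$.*

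*In particular, for all $\alpha\ge1$, every $\alpha$-approximate solution $C$ of $S$ then satisfies*
$$\mathrm{cost}(P,C)\le\alpha\left((1+\varepsilon)\mathsf{OPT}+O_\varepsilon(\theta n\ell^4)\right).$$

Thus any approximation algorithm for Euclidean $k$-MEANS keeps its ratio on noisy data, up to a factor $1+\varepsilon$ and a polylogarithmic loss per perturbed point. When $d=k$, for example, the additive loss falls from $\theta nk$ to $\theta n\log^4(2k/\theta)$.

**A logarithmic loss is necessary.** For $\theta=1$ and $d,n$ polynomial in $k$, the next theorem shows that only the exponent of the logarithm can be improved.

**Theorem 3.2 (Lower bound with known noise)** *For every $\beta\ge2$ there is $c>0$ such that the following holds for large $k$, $d\ge2\log_2k$ and $k^2\le n\le k^\beta$. Let $\theta=1$ and $D_i=N(0,1)$. Every algorithm has an input with $\mathsf{OPT}=0$ on which, with probability at least $0.4$, its centers cost at least $cn\log k$.*

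**The role of the variances.** A statistical query (SQ) algorithm (Kearns, 1998) adaptively chooses functions $\varphi:\mathbb R^d\to[-1,1]$. For each one it receives $\mathbb E\varphi(p+\xi)$, where $p$ is uniform in $P$ and $\xi$ is fresh noise. The answers may be changed adversarially by up to a given tolerance.

**Theorem 3.3 (Lower bound with unknown variances)** *For every $\beta\ge1$ there is $c>0$ such that the following holds for large $k=d$ and $\theta=1$. There is a distribution over instances with $\mathsf{OPT}=0$, sub-Gaussian $D_i$ and $\sigma_i^2\in\{\frac12,1\}$ for which, with probability $1-o(1)$:*

1. *any given SQ algorithm that is not told the variances, and makes at most $k^\beta$ queries of tolerance $k^{-\beta}$, returns centers of cost at least $nk^c$;*
2. *an optimal solution of $\widehat P$ has cost $O(n\log k+kd)$ on $P$.*

**Proof overview of Theorem 3.1.** The main step is to find, from noisy data, a short list that nearly contains the centroid of *every* large subset of the clean data.

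**Lemma 3.4 (List of centroids)** *Fix an integer $m\ge1$. For $w\in(0,\frac12)$ there is $N=(d/w)^{O_m(1)}$ such that the following holds if $n\ge N$. Given $\widehat P$, $\theta$ and the variances, one can compute in time $N$ a list $\mathcal L$ of at most $N$ points. With probability at least $1-w$, every $A\subseteq P$ with $|A|\ge wn$ satisfies*
$$\mathrm{dist}^2(\mu(A),\mathcal L)\le O(\mathrm{var}(A)/m)+O_m(\theta\log^4(d/w)).$$

We move each noisy point, apart from a few remote ones, to its nearest list point. Among constantly many values of $w$, most have the property that a finer list would barely reduce the total movement. For such a value, the movement acts as the offset $\Delta$.

To prove Lemma 3.4, we apply a test to differences of noisy points. Call a sampler an *$L$-bounded source for $\nu$* if it returns independent copies of $q+\xi$ as follows. The point $q$ is drawn from a finitely supported distribution $\nu$. The noise $\xi$ is independent of $q$ and has independent, centered coordinates in $[-L,L]$ with a known common variance $\sigma^2$.

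**Lemma 3.5 (Filter)** *There is an absolute constant $\Lambda$ such that the following holds. Let $r\ge0$, $\delta\in(0,\frac12)$, $t=\lceil\log_2(2d/\delta)\rceil$ and $\rho=r+60tL$. From an $L$-bounded source for $\nu$, one can build a randomized test using $\mathrm{poly}(d/\delta)$ samples and time. The test also runs in time $\mathrm{poly}(d/\delta)$. With probability at least $1-\delta$, the probability $a(q)$ that it accepts $q+\xi$ satisfies:*

1. *$a(q)\ge0.9$ if $|q|\le r$;*
2. *$a(q)=0$ if $|q|>4\rho\sqrt d$;*
3. *$\mathbb E_{q\sim\nu}\big[a(q)\mathbf 1\{\langle q,u\rangle\ge\Lambda\rho\}\big]\le\delta$ for every unit vector $u$.*

The test may accept many distant points. Property 3 says that these points cannot agree on a direction, so they do not move an average.

The test compresses tensors of order $t$ one factor at a time, as in Liu & Li (2022). Two further ideas handle unknown noise and arbitrary data. First, we distribute the coordinates randomly among the factors. Each coordinate then occurs at most twice in any moment we estimate, so only its variance needs correcting. Second, the rank bound available for mixtures is replaced by a trace bound. We enforce it by testing each sample on four fifths of its coordinates and estimating on the remaining fifth.

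## 4 CONCLUSION, LIMITATIONS, AND FUTURE WORK

When the noise level and variances are known and $n$ is polynomially large, an efficient coreset can replace the dimension in the noise penalty by a polylogarithmic factor. The result is theoretical, and we report no experiments. The exponent $c_\varepsilon$ grows rapidly as $\varepsilon$ decreases, and a gap remains between the first and fourth powers of the logarithm. Theorem 3.3 covers only SQ algorithms and uses unequal variances. Dependent coordinates and objectives other than $k$-MEANS are left open.

## A ADDITIONAL RELATED WORK

**Mixture models.** When $\mathsf{OPT}=0$ and $\theta=1$, the data form a mixture of $k$ translates of one distribution. Hopkins & Li (2018), Kothari et al. (2018) and Diakonikolas et al. (2018) cluster broad classes of mixtures at separation $k^{\gamma}$ in polynomial time, and at polylogarithmic separation in quasi-polynomial time.

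Liu & Li (2022) achieve polylogarithmic separation in polynomial time for Gaussians and for translates of a known Poincaré distribution. We borrow their iterated projections and their use of tests on differences. Diakonikolas & Kane (2024) generalize and sharpen that method. Recent polynomial-time results include density estimation for Gaussian location mixtures (Tuan & Hiep, 2026) and learning certain non-Gaussian mixtures without separation (Kalavasis et al., 2026). These results concern finite mixtures and specified noise families. We know of no earlier polynomial-time guarantee like Theorem 3.1 for noise specified only by its variances, even when $\mathsf{OPT}=0$.

**Other borrowed ideas.** Adding and subtracting artificial noise to obtain uncorrelated copies appears in Pang et al. (2021). Chaudhuri & Rao (2008) split coordinates to learn product mixtures. Approximating centroids by small averages is due to Inaba et al. (1994). Coresets with offsets, and stopping a refinement once it no longer helps, come from Feldman, Schmidt & Sohler (2013).

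Theorem 3.2 is a coding version of a lower bound of Regev & Vijayaraghavan (2017). Theorem 3.3 uses the correlation method of Feldman, Grigorescu et al. (2013). Chen & Moitra (2019) use hidden coordinates in SQ bounds for learning product mixtures.

## B MISSING DETAILS IN SECTION 3

### B.1 THREE ESTIMATES FOR MULTILINEAR MAPS

Let $G$ be a standard Gaussian $m\times d$ matrix. For a polynomial $F$ with values in a Euclidean space, put $\|F\|^2=\mathbb E|F(G)|^2$.

**Lemma B.1** *Let $f\ne0$ map $m\times d$ matrices to a Euclidean space and be linear in each row. Put $\Psi(V)=\|f(V+\cdot)\|$. Let $V$ be a random matrix, independent of $G$, whose columns are independent and have $\ell_1$-norm at most $1$.*

*(a) For every value of $V$ and every $\tau>0$, $\Pr_G[|f(V+G)|\le\tau]\le4^m(\tau/\Psi(V))^{1/2}$.*

*(b) With $\psi=\exp\mathbb E\log\Psi(V)$, we have $\mathbb E(\Psi(V)/\psi)^s\le2^{O(m)}$ for $|s|\le10$.*

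*(c) $\mathbb E\Psi(V)^2\le9^m\exp(\sum_i\gamma_i^2)\|f\|^2$, where $\gamma_i^2=\sum_{\emptyset\ne I\subseteq[m]}(\mathbb E\prod_{l\in I}V_{li})^2$.*

**Proof:** (a) Let $X$ be a real Gaussian of any mean with $\mathbb EX^2=1$. Either its standard deviation is at least $\frac12$, or its mean has absolute value above $\frac56$. In both cases its density is at most 1 on $[-\frac13,\frac13]$. Thus $\Pr[|X|\le x]\le3x$ for all $x>0$, and integration gives $\mathbb E|X|^{-1/2}\le4$.

For a Gaussian vector $X$, the ratio $|X|^2/\mathbb E|X|^2$ is a convex combination of the variables $X_i^2/\mathbb EX_i^2$. Convexity of $x^{-1/4}$ gives
$$\mathbb E|X|^{-1/2}\le4(\mathbb E|X|^2)^{-1/4}.$$

Now reveal the rows of $G$ in order, and let $H_l^2$ be the conditional expectation of $|f(V+G)|^2$ after $l$ rows. Given the first $l-1$ rows, $H_l$ is the norm of a Gaussian vector with mean square $H_{l-1}^2$. Iterating the last inequality gives $\mathbb E_G|f(V+G)|^{-1/2}\le4^m\Psi(V)^{-1/2}$. Markov's inequality proves (a).

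(b) Work in the space of polynomials of degree at most one in each entry. Its monomials are orthonormal, so each derivative $\partial_{li}$ is a contraction. Shifting column $i$ by $v$ is the operator $T_i(v)=\prod_l(1+v_l\partial_{li})$. It has norm at most $e^{\|v\|_1}$, and its inverse is $T_i(-v)$.

Let $F=f(V+\cdot)$. Replacing column $i$ of $V$ applies some $T=T_i(v)$ with $\|v\|_1\le2$. Telescoping the product gives
$$\|TF-F\|\le2e^2\Big(\sum_l\|\partial_{li}F\|^2\Big)^{1/2},\qquad\text{and also}\qquad\|TF\|\ge e^{-2}\|F\|.$$
So $\log\Psi$ changes by at most $2e^4(\sum_l\|\partial_{li}F\|^2)^{1/2}/\|F\|$. Since $F$ has degree $m$, we have $\sum_{l,i}\|\partial_{li}F\|^2\le m\|F\|^2$. The squares of the largest possible changes therefore sum to at most $4e^8m$.

We now use the following result (Boucheron et al., 2013, Theorem 6.7). Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$-th variable. If $\sum_i(Z-Z_i)^2\le v$ always, then $\Pr[Z-\mathbb EZ>x]\le e^{-x^2/(2v)}$. Applying this to $\pm\log\Psi(V)$ and integrating proves (b).

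(c) The polynomial space is a tensor product over the columns. With $T_i=T_i(V_{\cdot i})$, independence gives
$$\mathbb E\Psi(V)^2=\Big\langle f,\bigotimes_i\mathbb E[T_i^*T_i]\,f\Big\rangle.$$
Write a polynomial in column $i$ as $c+F_+$, where $F_+$ has no constant term. The constant term of $T_iF_+$ is $F_+(V_{\cdot i})$, whose mean has absolute value at most $\gamma_i\|F_+\|$. Hence
$$\mathbb E\|T_i(c+F_+)\|^2\le c^2+2|c|\gamma_i\|F_+\|+e^2\|F_+\|^2\le(1+\gamma_i^2)(c^2+9\|F_+\|^2).$$
That is, $\mathbb E[T_i^*T_i]\preceq(1+\gamma_i^2)\,\mathrm{diag}(1,9,\dots,9)$. Take the tensor product of these inequalities. Each monomial of $f$ involves at most $m$ columns, which proves (c). $\square$

### B.2 PROOF OF LEMMA 3.5: FILTER

Write $x=q+\xi$ for a sample.

**1. Large coordinates.** The *preliminary check* is
$$\sum_ix_i^2\mathbf 1\{|x_i|>3L\}\le4r^2.$$
If $|x_i|>3L$, then $|x_i|\le\frac32|q_i|$. So the check always passes when $|q|\le r$.

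Conversely, $|q_i|>4L$ implies $|x_i|>3L$ and $|q_i|\le\frac43|x_i|$. Hence the check can pass only if
$$\sum_iq_i^2\mathbf 1\{|q_i|>4L\}\le9r^2.\tag{2}$$
This forces $|q|\le3r+4L\sqrt d$, which gives Property 2.

**2. Two copies.** Let $h_i=\pm\sigma\mathbf 1\{|x_i|\le4L\}$ with independent uniform signs, and put
$$y_i=x_i\mathbf 1\{|x_i|\le6L\}+h_i,\qquad y'_i=x_i\mathbf 1\{|x_i|\le6L\}-h_i.$$
Given $q$, the pairs $(y_i,y_i')$ are independent and lie in $[-6L,6L]^2$. Both entries have the same mean, which we call $\bar q_i$. There are three cases.

- If $|q_i|\le3L$, then $\bar q_i=q_i$ and $\mathbb Ey_iy_i'=q_i^2$. This is where we use the exact variance.
- If $3L<|q_i|\le5L$, then $\bar q_i=q_i$ and $q_i^2\le\mathbb Ey_iy_i'\le q_i^2+\sigma^2$.
- If $|q_i|>5L$, then $y_i=y_i'$, the mean $\bar q_i$ lies between $0$ and $q_i$, and $\mathbb Ey_i^2\le q_i^2+\sigma^2$.

Since $\sigma\le L$, in all cases
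$$|\bar q_i|\le|q_i|,\qquad\bar q_i^2\le\mathbb Ey_iy_i'\le2q_i^2.\tag{3}$$
Moreover, (2) implies $|q-\bar q|\le3r$.

**3. Splitting the coordinates.** For each sample, give every coordinate $i$ an independent uniform label $\pi(i)=(g,l)\in\{0,\dots,4\}\times[t]$. We call $g$ its group and $l$ its slot.

Let $V_{g,l}$ equal $5ty/\rho$ on the coordinates labeled $(g,l)$ and zero elsewhere. Define $V'_{g,l}$ from $y'$ in the same way. All entries have absolute value at most $\frac12$. Add independent standard Gaussian vectors to obtain $Y_{g,l}$ and $Y'_{g,l}$.

Fix $q$, $g$ and $j\le t$, and consider the $2j\times d$ matrix with rows $V_{g,l},V'_{g,l}$ for $l\le j$. Its columns are independent, and each has at most two nonzero entries. So Lemma B.1 applies. The law of this matrix does not depend on $g$. By (3) and $\mathbb Ey_iy_i'\le36L^2$,
$$\gamma_i^2=2j\frac{\bar q_i^2}{\rho^2}+j\left(\frac{5t\,\mathbb Ey_iy_i'}{\rho^2}\right)^2\le\frac{3tq_i^2}{\rho^2}.\tag{4}$$

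**4. The test.** We will choose an integer $K$ and matrices $B_1,\dots,B_t$, each with at most $K$ orthonormal rows. Define
$$Z_1(v_1)=v_1,\qquad Z_j(v_1,\dots,v_j)=\big(B_{j-1}Z_{j-1}(v_1,\dots,v_{j-1})\big)\otimes v_j.$$
Then $Z_j=J_j(v_1\otimes\dots\otimes v_j)$ for a matrix $J_j$ with at most $Kd$ orthonormal rows. The recursion evaluates $Z_j$ without forming $J_j$.

For two $j$-tuples with images $Z$ and $Z'$ under $Z_j$, put
$$f_j=\big(\langle Z,Z'\rangle,\ (Kd)^{-1/2}Z\otimes Z'\big).$$
This map is linear in each of its $2j$ arguments. On standard Gaussian inputs $\mathbb EZZ^\top=I$, so $\|f_j\|^2\le2Kd$.

Let $f_j^{(g)}$ be its value on $(Y_{g,l})_{l\le j}$ and $(Y'_{g,l})_{l\le j}$. Define
$$\tau^2=80t(81e^3)^tKd,\qquad W_j=\mathbf 1\{|f_j^{(g)}|\le\tau\text{ for }g=1,2,3,4\}.$$
The test accepts if the preliminary check passes and $W_1=\dots=W_t=1$.

If $|q|\le r$, then (4) and Lemma B.1(c) give $\mathbb E|f_j^{(g)}|^2\le2(81e^3)^tKd$. Each of the $4t$ conditions fails with probability at most $1/(40t)$. This proves Property 1.

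**5. The tested groups control group 0.** Fix any $q$. Let $\Psi_g$ be the value of $\Psi$ for $f_j$ and group $g$. Conditional on all $V_{g,l}$ and $V'_{g,l}$, the five groups are independent. By Lemma B.1(a),
$$\mathbb E\big[W_j|f_j^{(0)}|^2\mid q\big]\le4^{8t}\tau^2\,\mathbb E\big[\Psi_0^2(\Psi_1\Psi_2\Psi_3\Psi_4)^{-1/2}\mid q\big].$$
The $\Psi_g$ have the same law, and hence the same $\psi$. Dividing each by $\psi$ leaves the product unchanged. Hölder's inequality with five factors and Lemma B.1(b) therefore bound the last expectation by $2^{O(t)}$. So there is an absolute integer $\kappa$, independent of $K$, such that
$$\mathbb E\big[W_j|f_j^{(0)}|^2\mid q\big]\le\kappa^{2t}Kd\quad\text{for every }q.\tag{5}$$
Set $K=(16\kappa)^{2t}=\mathrm{poly}(d/\delta)$ and $\lambda=\kappa^t\sqrt{d/K}=16^{-t}\sqrt d$.

**6. Choosing the projections.** Suppose $B_1,\dots,B_{j-1}$ are fixed. Let $Z,Z'$ be the two images under $Z_j$ from group 0, and put $M_j=\mathbb E[W_jZZ'^\top]$, with $q\sim\nu$. Define $v_l=\mathbb E[Y_{0,l}\mid q,\pi]$ and $z_j=Z_j(v_1,\dots,v_j)$.

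Given $(q,\pi)$, the variable $W_j$ and the pairs $(Y_{0,l},Y'_{0,l})$ are mutually independent, because they use disjoint coordinates. By (3), the matrix $\mathbb E[Y_{0,l}Y_{0,l}'^\top\mid q,\pi]$ equals $v_lv_l^\top$ plus a nonnegative diagonal matrix. Taking tensor products shows that $M_j$ is symmetric and
$$M_j\succeq\mathbb E[W_jz_jz_j^\top]\succeq0.\tag{6}$$
By (5) and Cauchy–Schwarz,
$$\mathrm{tr}\,M_j\le\kappa^t\sqrt{Kd}=K\lambda,\qquad\mathbb E\|W_jZZ'^\top\|_F^2\le\kappa^{2t}(Kd)^2.$$

Estimate $M_j$ by a symmetrized average over $\lceil tK^3d/\delta\rceil$ fresh samples. By Chebyshev's inequality, the error has norm at most $\lambda$ except with probability $\delta/t$. We assume that this holds for every $j$.

Let the rows of $B_j$ be the top $K$ eigenvectors of the estimate, or all of them if there are fewer. The $(K+1)$-st eigenvalue of $M_j$ is at most $\lambda$. Weyl's inequality therefore gives
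$$e^\top M_je\le3\lambda|e|^2\quad\text{whenever }B_je=0.\tag{7}$$

**7. Proof of Property 3.** Fix a unit vector $u$. Put
$$s_l=\langle v_l,u\rangle,\qquad u_j=Z_j(u,\dots,u),\qquad e_j=(I-B_j^\top B_j)u_j.$$
Then $|u_j|,|e_j|\le1$ and $B_je_j=0$. The numbers $\omega_0=1$ and $\omega_j=\langle B_jz_j,B_ju_j\rangle$ satisfy
$$\omega_j=s_j\omega_{j-1}-\langle z_j,e_j\rangle.$$

Let $\mathcal E$ be the event that $s_l\ge16\kappa+1$ for all $l$. Suppose that $\mathcal E$ holds and $|\langle z_j,e_j\rangle|\le1$ for all $j$. Then induction gives $|z_t|\ge\omega_t\ge(16\kappa)^t=\sqrt K$. By Markov's inequality, (6) and (7),
$$\Pr[\text{accept and }\mathcal E]\le\sum_je_j^\top M_je_j+\frac{\mathrm{tr}\,M_t}K\le(3t+1)\lambda\le2^{-t}.\tag{8}$$

Set $\Lambda=16\kappa+6$. Fix $q$ with $a(q)>0$ and $\langle q,u\rangle\ge\Lambda\rho$. The average $\bar s=\frac1t\sum_ls_l$ depends only on which coordinates belong to group 0. Its mean is $\langle\bar q,u\rangle/\rho\ge\Lambda-3$. Coordinate $i$ contributes a term with range of length at most $|u_i|/(2t)$. By Hoeffding's inequality, $\bar s\ge\Lambda-4$ except with probability $e^{-8t^2}$.

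Given the groups, the slots within group 0 are independent of acceptance. Each $s_l$ then has mean $\bar s$ and variance at most $1/(4t)$. So with conditional probability at least $\frac34$, all $s_l\ge\bar s-1$. When $\bar s\ge\Lambda-4$, this implies $\mathcal E$. Averaging over $q$ and using (8),
$$\Pr[\text{accept and }\langle q,u\rangle\ge\Lambda\rho]\le e^{-8t^2}+\tfrac43\,2^{-t}\le\delta.\qquad\square$$

### B.3 PROOF OF LEMMA 3.4: LIST OF CENTROIDS

**Lemma B.2 (Locating heavy balls)** *Given an $L$-bounded source for $\nu$, a radius $r$ and $w\in(0,\frac12)$, one can compute a list using $\mathrm{poly}(d/w)$ samples and time. With probability at least $1-w$, the center of every closed ball of radius $r$ and $\nu$-mass at least $w$ is within $O(r+L\log(d/w))$ of the list.*

**Proof:** Differences of two samples form a $2L$-bounded source. Apply Lemma 3.5 to it with radius $2r$ and $\delta=w^3/(10d)$, and suppose that it succeeds. Here $\rho=O(r+L\log(d/w))$.

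A *trial* draws one sample $x'=p'+\xi'$ and $\lceil100d/w\rceil$ further samples $x=p+\xi$. It returns the average of those $x$ for which $x-x'$ is accepted, if there are any.

Fix a ball $B$ with center $c$, radius $r$ and mass at least $w$. Condition on $p'\in B$. Let $a_{x'}(p)$ be the acceptance probability given $x'$ and $p$, and let $\bar a(p)=\mathbb E_{x'}a_{x'}(p)$. We may ignore points with $\bar a(p)=0$. By Property 2, all other points satisfy $|p-c|\le5\rho\sqrt d$.

For a unit vector $u$, put $H_u=\{p:\langle p-c,u\rangle>(\Lambda+1)\rho\}$. Property 3 gives $\int_{H_u}\bar a\,d\nu\le\delta/w$. By Cauchy–Schwarz,
$$\sup_u\Big(\int_{H_u}a_{x'}\,d\nu\Big)^2\le\frac\delta w\int\frac{a_{x'}^2}{\bar a}\,d\nu.$$
The last integral has expectation at most 1. So with probability at least $0.9$, we have $\int_{H_u}a_{x'}\,d\nu\le w/\sqrt d$ for all $u$ simultaneously. Also, by Property 1 and Markov's inequality, $\int a_{x'}\,d\nu\ge w/2$ with probability at least $0.8$.

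Fix $x'$ with both properties. For every unit vector $u$,
$$\mathbb E[\langle p-c,u\rangle\mid\text{accept}]\le(\Lambda+1)\rho+5\rho\sqrt d\cdot\frac{w/\sqrt d}{w/2}=(\Lambda+11)\rho.$$
Moreover, $\mathbb Ee^{s\langle\xi,u\rangle}\le e^{s^2L^2/2}$ for all $s$. Jensen's inequality then gives
$$\mathbb E[\langle\xi,u\rangle\mid\text{accept}]\le L\sqrt{2\ln(2/w)}\le\rho.$$
Thus the mean of an accepted sample is within $(\Lambda+12)\rho$ of $c$.

With probability at least $0.9$, at least $10d$ samples are accepted. All of them lie within $6\rho\sqrt d$ of $c$, so their average is then within $6\rho$ of its mean with probability at least $0.9$. Removing the conditioning on $p'$, a trial lands within $O(\rho)$ of $c$ with probability at least $w/2$.

A maximal disjoint family of such balls has at most $1/w$ members. With probability at least $1-w/2$, a total of $O(w^{-1}\log(1/w))$ trials locates them all. Every other such ball has its center within $2r$ of the center of a member. $\square$

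**Proof of Lemma 3.4.** Let $\nu$ be the law of the average of $m$ independent uniform points of $P$, and put $w_0=w^m/(20d)$. Suppose $|A|\ge wn$. By Markov's inequality, the ball of radius $\sqrt{2\,\mathrm{var}(A)/m}$ about $\mu(A)$ has $\nu$-mass at least $w^m/2$. It therefore suffices to locate all balls of mass at least $w_0$, which we call heavy.

We use the $\varepsilon$-net theorem for balls (Haussler & Welzl, 1987): with probability at least $1-w_0$, a sample of $O((d/w_0)\log(d/w_0))$ independent draws from $\nu$ meets every heavy ball.

*An ideal source.* Suppose first that we have an $L$-bounded source for $\nu$. Run Lemma B.2 with mass $w_0$ and radii $2^iL$, for $0\le i\le\lceil\log_2\sqrt d\rceil$. Add to the list enough raw samples for the net theorem. These locate every heavy ball of radius $r\ge L\sqrt d$ to within $2r$.

Except with probability $w/5$, every heavy ball, of any radius $r$, is now located to within $O(r+L\log(d/w_0))$. Let $N_1=(d/w)^{O_m(1)}$ be $m$ times the number of samples used. This number does not depend on $L$.

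In the actual algorithm we draw uniform indices from $\widehat P$. For $n$ a large enough polynomial, no index repeats except with probability $w/5$. We may therefore treat every draw as having fresh noise.

*Case 1: $1-\theta>w/(5N_1)$.* An average of $m$ draws is noise-free with probability at least $(1-\theta)^m$, independently of the clean points. So, except with probability $w/5$, a list of $(d/w)^{O_m(1)}$ raw averages contains enough exact draws from $\nu$ for the net theorem. The lemma holds with no additive term.

*Case 2: $1-\theta\le w/(5N_1)$.* Now $\theta\ge\frac12$, and all $N_1$ draws are perturbed except with probability $w/5$. Add an independent $\pm\sqrt{1-\sigma_i^2}$ to coordinate $i$ of each draw. Every noise coordinate $X$ then has mean 0, variance 1 and exponential tails.

We couple $X$ with a bounded variable that has the same first two moments. Let $\gamma=w/(10N_1d)$. For a suitable $L=O(\log(1/\gamma))$ with $L\ge2$, the variable $X^\circ=X\mathbf 1\{|X|\le L\}$ satisfies
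$$\Pr[X^\circ\ne X]\le\gamma,\qquad|\mathbb EX^\circ|\le\gamma,\qquad1-\gamma\le\mathbb E(X^\circ)^2\le1.$$
With probability $\gamma$, replace $X^\circ$ by an independent variable with mean $-(1-\gamma)\mathbb EX^\circ/\gamma$ and second moment $s=(1-(1-\gamma)\mathbb E(X^\circ)^2)/\gamma$. This mean lies in $[-1,1]$ and $s\in[1,2]$, so such a variable exists on $\{\pm\sqrt s\}$.

The result has mean 0 and variance 1, lies in $[-L,L]$, and differs from $X$ with probability at most $2\gamma$. Up to a further failure probability of $w/5$, our averages thus form an $L$-bounded source for $\nu$ with variance $1/m$. The coupling is used only in the analysis. Since $L\log(d/w_0)=O_m(\log^2(d/w))$ and $\theta\ge\frac12$, the lemma follows. $\square$

### B.4 PROOF OF THEOREM 3.1: NOISE-CANCELLING CORESET

**Lemma B.3 (Uniform bounds on the noise)** *Let $N\ge2$ and $n\ge(Nd/\theta)^3$. With probability at least $0.96$, the following hold.*

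1. *$\sum_p|\xi_p|^2=O(\theta nd)$.*
2. *Every $B\subseteq P$ has $\sum_{p\in B}|\xi_p|^2\le d^2|B|+O(\theta n)$.*
3. *Every set $U$ of at most $N$ unit vectors has $\sum_p\max_{u\in U}\langle\xi_p,u\rangle^2=O(\theta n\log^2(Nd/\theta))$.*

**Proof:** By Markov's inequality, with probability at least $0.97$, Item 1 holds, $O(\theta n)$ points are perturbed, and $\sum_p|\xi_p|^4=O(\theta nd^2)$. Item 2 follows from $|\xi|^2\le d^2+|\xi|^4/d^2$.

Let $\phi(x)=\max(|x|-h,0)$. By Bernstein's inequality, some $h=O(\log(Nd/\theta))$ gives $\mathbb E\phi(\langle\xi,u\rangle)\le\theta/(Nd)$ for all unit vectors $u$. Since $\phi$ is 1-Lipschitz, symmetrization and contraction (Ledoux & Talagrand, 1991) give
$$\mathbb E\sup_{|u|=1}\sum_p\phi(\langle\xi_p,u\rangle)\le\frac{\theta n}{Nd}+2\,\mathbb E\Big|\sum_p\pm\xi_p\Big|\le\frac{\theta n}{Nd}+2\sqrt{nd}\le\frac{3\theta n}{Nd},$$
where the signs are independent and uniform. So the supremum is $O(\theta n/(Nd))$ with probability at least $0.99$. Item 3 follows by summing over all points the inequality
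$$\max_{u\in U}\langle\xi,u\rangle^2\le2h^2\mathbf 1\{\xi\ne0\}+2d\sum_{u\in U}\phi(\langle\xi,u\rangle)+\frac{2|\xi|^4}{d^2}.\qquad\square$$

**The algorithm.** Let $\eta$ be a sufficiently small constant multiple of $\varepsilon^2$. Put $T=\lceil1/\eta\rceil$ and $R^2=d^3/\eta$. Choose $m=O(1/\eta)$ so that the first error term in Lemma 3.4 is at most $\eta\,\mathrm{var}(A)$.

1. Compute a constant-factor solution $C_0$ of $\widehat P$ (Jain & Vazirani, 2001). Call $p$ *far* if $\mathrm{dist}(\widehat p,C_0)>R$, and *near* otherwise.
2. Set $N_0=1$. For $j=1,\dots,T+1$, apply Lemma 3.4 with $w_j=\theta/(100(T+1)R^2kN_{j-1})$. Add $C_0$ to the output to obtain $\mathcal L_j$, and let $N_j$ be the resulting deterministic bound on $|\mathcal L_j|$.
3. Choose $J\in[T]$ uniformly. For near $p$, let $\widetilde p$ be the point of $\mathcal L_J$ closest to $\widehat p$. For far $p$, let $\widetilde p=\widehat p$.
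4. Output an ordinary $\sqrt\eta$-coreset $S$ of the multiset $\widetilde P=\{\widetilde p\}$, of size $\widetilde O(k^{1.5}/\eta)$ (Cohen-Addad et al., 2022).

Since $T$ and $m$ depend only on $\varepsilon$, every $N_j$ is $(2kd/\theta)^{O_\varepsilon(1)}$. For large enough $c_\varepsilon$, all requirements on $n$ hold and the running time is $\mathrm{poly}(n)$.

With probability at least $0.95$, all the lists succeed and Lemma B.3 holds with $N=\max_jN_j^2$. We assume this from now on. These guarantees are uniform over subsets and directions, so we may apply them to sets that depend on the noise.

**Far points and small sets.** We have $\mathrm{cost}(\widehat P,C_0)=O(\mathsf{OPT}+\theta nd)$, and the number of far points is at most this quantity divided by $R^2$. Item 2 of Lemma B.3 gives
$$\sum_{p\text{ far}}|\xi_p|^2=O(\eta\,\mathsf{OPT}+\theta n).\tag{9}$$
It also shows that every set $B$ of near points satisfies
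$$\mathrm{cost}(B,C_0)\le4R^2|B|+O(\theta n).\tag{10}$$

**Each list improves on the previous partition.** For near $p$, let $c_j(p)$ be the point of $\mathcal L_j$ closest to $\widehat p$. The fibers of $c_j$ are the *cells at level $j$*. At level 0, all near points form one cell.

Let $U_j=\sum_{p\text{ near}}|p-c_j(p)|^2$. Let $Q_j$ be the sum of the optimal $k$-MEANS costs of the cells at level $j$, computed on the clean points. Then $Q_j\le\mathsf{OPT}$, and $Q_j\le U_j$ for $j\ge1$.

Split each cell at level $j-1$ optimally into at most $k$ parts. A part $A$ with $|A|\ge w_jn$ is served by a single point of $\mathcal L_j$ at cost at most $|A|((1+\eta)\mathrm{var}(A)+O_\varepsilon(\theta\ell^4))$. The other parts contain at most $kN_{j-1}w_jn\le\theta n/R^2$ points in total. By (10), they cost $O(\theta n)$. Thus
$$\sum_{p\text{ near}}\mathrm{dist}^2(p,\mathcal L_j)\le(1+\eta)Q_{j-1}+O_\varepsilon(\theta n\ell^4).$$

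Let $c$ be the point of $\mathcal L_j$ closest to $p$. Let $\zeta_p$ be the maximum of $|\langle\xi_p,u\rangle|$ over normalized differences $u$ of list points. Since $c_j(p)$ is closest to $\widehat p$,
$$|p-c_j(p)|^2-|p-c|^2\le2\langle\xi_p,c_j(p)-c\rangle\le2\zeta_p\big(|p-c_j(p)|+|p-c|\big).$$
Hence $|p-c_j(p)|\le\mathrm{dist}(p,\mathcal L_j)+2\zeta_p$. Square this, sum over near points, and apply Item 3 of Lemma B.3. For some $\Gamma_0=O_\varepsilon(\theta n\ell^4)$ with $\Gamma_0\ge\theta n$, we obtain
$$U_j\le(1+\eta)^2Q_{j-1}+\Gamma_0\le Q_{j-1}+3\eta\,\mathsf{OPT}+\Gamma_0.$$

By telescoping, the average of the nonnegative numbers $U_j-Q_j$ over $j\in[T]$ is at most $4\eta\,\mathsf{OPT}+\Gamma_0$. So with probability at least $0.99$,
$$U_J-Q_J=O(\eta\,\mathsf{OPT}+\Gamma_0).\tag{11}$$

**The offset.** Use the cells at level $J$, and make each far point its own cell. Put $\Delta=\sum_p|p-\widetilde p|^2$ and $E=\Delta-Q_J$. By (9) and (11), $E=O(\eta\,\mathsf{OPT}+\Gamma_0)$.

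Fix a center set $C$ and any assignment $c:P\to C$. The assignment splits each cell into at most $k$ parts $A$, on which $\widetilde p=\widetilde p_A$ and $c(p)=c_A$ are constant. By the definition of $Q_J$,
$$\sum_A|A|\,|\mu(A)-\widetilde p_A|^2=\Delta-\sum_A|A|\,\mathrm{var}(A)\le E.$$
Write $X=\sum_p|\widetilde p-c(p)|^2$. Expanding squares gives
$$\Big|\sum_p|p-c(p)|^2-X-\Delta\Big|=2\Big|\sum_A|A|\langle\mu(A)-\widetilde p_A,\widetilde p_A-c_A\rangle\Big|\le\sqrt\eta\,X+\frac E{\sqrt\eta}.$$
Minimizing the resulting upper and lower bounds over assignments, we get
$$|\mathrm{cost}(P,C)-\mathrm{cost}(\widetilde P,C)-\Delta|\le\sqrt\eta\,\mathrm{cost}(\widetilde P,C)+E/\sqrt\eta.$$
In particular, $\mathrm{cost}(\widetilde P,C)\le2\,\mathrm{cost}(P,C)+2E/\sqrt\eta$.

Step 4 succeeds with probability at least $0.99$ and adds an error of at most $\sqrt\eta\,\mathrm{cost}(\widetilde P,C)$. Since $\mathsf{OPT}\le\mathrm{cost}(P,C)$, the total error is $O(\sqrt\eta)\,\mathrm{cost}(P,C)+O(\Gamma_0/\sqrt\eta)$. This is (1) by the choice of $\eta$. Claim 2.2 gives the last assertion of the theorem. $\square$

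### B.5 PROOF OF THEOREM 3.2: LOWER BOUND WITH KNOWN NOISE

Let $s=\lfloor\log_2k\rfloor$. By padding with zeros, we may assume $d=2s$. The binary entropy of $0.1$ is below $\frac12$. A union bound over random generator matrices therefore gives linear codes $\mathcal K\subset\mathcal K'\subset\mathbb F_2^d$, of dimensions $s$ and $s+3$, such that $\mathcal K'$ and $\mathcal K^\perp$ both have distance at least $0.1d$.

Embed words in $\{\pm a\}^d$, where $a\le\frac12$. Choose one of the eight cosets of $\mathcal K$ in $\mathcal K'$ uniformly, and draw the points of $P$ independently and uniformly from it. Then $\mathsf{OPT}=0$.

Let $\nu_0$ be the noisy version of the uniform law on $\{\pm a\}^d$. Relative to $\nu_0$, the noisy law of a coset has density
$$\sum_{y\in\mathcal K^\perp}\pm\prod_{i:y_i=1}\tanh(ax_i).$$
The terms are orthogonal, and $\mathbb E\tanh^2(ax_i)\le2a^2$. So the $\chi^2$-divergence is at most $2^s(2a^2)^{0.2s}$. For a small constant $a=a(\beta)$, this is at most $k^{-\beta-1}$. The algorithm's output is then independent of the coset, up to total variation distance $o(1)$.

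Call a word *covered* if it is at distance less than $a\sqrt{0.1d}$ from a center. Each center covers at most one word of $\mathcal K'$, and $k<2^{s+1}$. Hence at least four cosets are at most half covered.

Since $n\ge k^2$, every word of the chosen coset occurs at least $n/2^{s+1}$ times with probability $1-o(1)$. The cost is therefore at least $a^2dn/40$ with probability at least $\frac12-o(1)$. $\square$

### B.6 PROOF OF THEOREM 3.3: LOWER BOUND WITH UNKNOWN VARIANCES

**The instances.** Let $s=8\lceil\beta\rceil+4$, and let $m$ be the largest power of two with $m^s\le k$. Evaluate every polynomial of degree less than $s$ over $\mathbb F_m$ at all field elements, and keep one bit of each value. This gives $m^s$ words in $\{\pm1\}^m$. In a uniformly chosen word, any $s$ coordinates are independent uniform signs.

Choose a uniform injection $H:[m]\to[d]$, which we also identify with its image. Place each word on $H$, put zeros elsewhere, and divide by $\sqrt2$. Let $P$ contain equally many copies of each resulting point, so that $\mathsf{OPT}=0$.

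For $i\in H$, let $D_i=N(0,\frac12)$. For $i\notin H$, let $D_i$ be the law of $N(0,\frac12)$ plus an independent $\pm1/\sqrt2$. A noisy point is then $(X+G)/\sqrt2$, where $G$ is standard Gaussian and $X\in\{\pm1\}^d$ is a random word on $H$ and uniform elsewhere.

**Queries do not reveal $H$.** After averaging over $G$, a query is a function $\varphi$ of $X$. Let $\mathbb E_0$ denote expectation on the uniform cube, and let $F_H$ be the density of $X$ relative to it.

For independent $H,H'$, put $I=H\cap H'$. Integrating out the other coordinates expresses $\mathbb E_0F_HF_{H'}$ through the two marginal densities on $I$. These are at most $2^{|I|}$, and they equal 1 if $|I|\le s$. Since $\Pr[|I|\ge i]\le(m^2/d)^i$,
$$\mathbb E_{H,H'}\big|\mathbb E_0(F_H-1)(F_{H'}-1)\big|\le\sum_{i>s}(2m^2/d)^i\le k^{-s/2}.$$
Let $\epsilon_H$ be the sign of $\mathbb E_0[\varphi(F_H-1)]$. By Cauchy–Schwarz,
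$$\mathbb E_H\big|\mathbb E_0[\varphi(F_H-1)]\big|=\mathbb E_0\big[\varphi\,\mathbb E_H\epsilon_H(F_H-1)\big]\le k^{-s/4}.$$

Answer every query by $\mathbb E_0\varphi$. By Markov's inequality and a union bound, all these answers are valid except with probability $k^{2\beta-s/4}\le1/k$. The resulting center set $C$ is independent of $H$.

Suppose that $|p-c|^2\le m/16$ for some $p\in P$ and $c\in C$. Then the set $I_c=\{i:\sqrt2|c_i|\ge\frac12\}$ has at most $3m/2$ elements and contains at least $m/2$ elements of $H$. For a fixed $c$, this has probability at most $2^m(3m/(2d))^{m/2}\le k^{-2}$. So with probability $1-o(1)$, we have $\mathrm{cost}(P,C)\ge nm/16\ge nk^{1/(2s)}$. This proves Item 1.

**The exact optimum.** View $P$ and the noise $\Xi$ as $n\times d$ matrices. Let the rows of $Y$ be the centers assigned to the points by an optimal solution of $\widehat P$. Since $\mathsf{OPT}=0$, we have $\|\widehat P-Y\|_F\le\|\Xi\|_F$. Hence
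$$\|Y-P\|_F^2\le2\langle\Xi,Y-P\rangle.$$
The matrix $Y-P$ lies in one of $k^n$ fixed subspaces, each of dimension at most $kd+1$. Their unit spheres have $\frac12$-nets with at most $k^n5^{kd+1}$ points in total. The entries of $\Xi$ are independent and sub-Gaussian. A union bound over the nets gives $\mathrm{cost}(P,\widehat C)\le\|Y-P\|_F^2=O(n\log k+kd)$ with probability $1-o(1)$, where $\widehat C$ is the optimal solution. This proves Item 2. $\square$
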